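\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\f}{\tilde{f}}
\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\Mean}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\whp}{\textit{whp}\xspace}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Short Proofs for Predicting Signed Edges with Noisy Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signed graph records which pairs in a network are friendly and which are hostile. Mitzenmacher and Tsourakakis studied the prediction of these signs when $n$ nodes form two hidden clusters, and a query about a pair is answered wrongly with probability $\frac12-c$. Their main theorem recovers the clusters in polynomial time from $\Theta(n\log n\,(2c)^{-\log n/\log\log n})$ queries.

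We prove this theorem in one paragraph. The proof keeps the first step of the shortest earlier argument, a vote over paths of length two, and does without its seed set, its second vote and its Chernoff bounds. The original algorithm has the further property that its queries are uniformly random, which proofs based on a seed set give up. We obtain this property too, with only $O(n\log n/c^2)$ queries, by an elementary one-page argument that needs no structural facts about random graphs and no spectral estimates. Finally, we show that the first proof extends to $k\ge3$ clusters.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Ties in a social network can express trust or distrust, and the {\em edge sign prediction problem} asks for the sign of a tie that has not been observed \cite{LHK10}. In a perfectly balanced network the signs come from a division of the nodes into two camps \cite{Har53}, so predicting all signs amounts to finding the camps. Mitzenmacher and Tsourakakis \cite{MT16} asked how many noisy observations this takes. The purpose of this paper is to give short proofs of their results.

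\spara{Model I.} An unknown function $f:V\to\{-1,+1\}$ splits $V=[n]$ into two clusters of arbitrary sizes. A query about a pair $\{u,v\}$ returns a sign $\f(u,v)$. Independently for each query, this sign is $f(u)f(v)$ with probability $1-q$ and $-f(u)f(v)$ with probability $q$, where $0<q<\frac12$. The {\em gap} $c=\frac12-q$ may depend on $n$. Logarithms are natural unless marked otherwise, and we write
\[
\delta=2c=1-2q,\qquad L=\frac{\log n}{\log\log n}.
\]
Asking about the same pair many times would make the problem trivial. We therefore ask no pair twice, except in the degenerate range where the following theorem prescribes more queries than there are pairs.

\spara{Main result.} Our first contribution is a one-paragraph proof of the main theorem of \cite{MT16}.

\begin{theorem}[{\cite[Theorem 1]{MT16}}]
\label{thm:main}
For every gap $0<c<\frac12$, the two clusters can be recovered \whp\footnote{With high probability, meaning with probability tending to $1$ as $n\to\infty$. We assume throughout that $n$ exceeds an absolute constant. No implied constant depends on $c$.} in polynomial time with $\Theta(n\,\delta^{-L}\log n)$ queries.
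\end{theorem}

We show that at most $10n\,\delta^{-4}\log n$ queries, all fixed in advance, give failure probability at most $1/n$. The shortest earlier proofs that we know \cite{TML17,LMT19,LMT20} have two phases. They cluster a small seed set by voting over paths of length two, and then classify the other nodes by a second vote against the seed. We observe that the first kind of vote already fits the budget of Theorem~\ref{thm:main} when it is applied to every node, and that a direct count bounds its error. The voting rule is not ours (see Section~\ref{sec:related}). The simplification lies in removing everything around it.

\spara{Random queries.} Theorem~\ref{thm:main} lets the algorithm choose its queries, but the algorithm of \cite{MT16} draws them uniformly at random. Most pairs of nodes then have no common neighbor, so neither the proof just described nor the seed-based proofs apply. Our second contribution is a short proof for this harder setting.

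\begin{theorem}
\label{thm:random}
Suppose that each pair is queried independently with probability $p\ge \frac{100\log n}{\delta^2 n}$. Then a polynomial time algorithm, which knows neither $p$ nor $\delta$, recovers the two clusters with probability $1-O(1/\log n)$.
\end{theorem}

Thus $O(n\,\delta^{-2}\log n)$ random queries suffice, and the exponent $L$ drops to $2$. Bounds of this order are known through semidefinite programming and matrix concentration \cite{ABBS14,HWX16}. Our proof consists of one variance computation and one majority vote.

\spara{Model II.} The second model of \cite{MT16} has $k\ge3$ clusters, given by an unknown $g:V\to\mathbb{Z}_k$. A query about $(u,v)$ returns
\[
\f(u,v)=g(u)-g(v)+\eta \pmod k,
\]
where the independent error $\eta$ is $0$ with probability $1-q$, and is $+1$ or $-1$ with probability $q/2$ each. The next statement implies \cite[Theorem 2]{MT16}, which allows $O(n^{1+1/\log\log n}\log n)$ queries.

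\begin{theorem}
\label{thm:k}
In Model II, for all $k\ge3$ and $q\le\frac12$, the clusters can be recovered \whp in polynomial time with $O(n\log n)$ queries.
\end{theorem}

\spara{Roadmap.} Section~\ref{sec:prelim} proves the one tail bound that we use. The three theorems are proved in Section~\ref{sec:method}. Section~\ref{sec:related} compares the proofs with earlier ones and credits the ideas they borrow, and Section~\ref{sec:concl} ends with two questions.

\section{Theoretical Preliminaries}
\label{sec:prelim}

The proof of Theorem~\ref{thm:main} uses nothing from this section. The other two proofs use the inequalities of Markov and Chebyshev, and the following standard form of the Chernoff bound.

\begin{claim}
\label{claim:vote}
Let $Y_1,\dots,Y_m\in[-1,1]$ be independent, with $\sum_i\Mean{Y_i}\ge\mu$ and $\sum_i\Mean{Y_i^2}\le\nu$, where $0<\mu\le\nu$. Then $\Prob{\sum_iY_i\le0}\le e^{-\mu^2/(4\nu)}$.
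\end{claim}

\begin{proof}
Put $\theta=\mu/(2\nu)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, Markov's inequality bounds the probability by
\[
\prod_i\Mean{e^{-\theta Y_i}}\le\prod_i\left(1-\theta\,\Mean{Y_i}+\theta^2\,\Mean{Y_i^2}\right)\le e^{-\theta\mu+\theta^2\nu}=e^{-\mu^2/(4\nu)}.\qedhere
\]
\end{proof}

\section{Proposed Method}
\label{sec:method}

Fix a node $r$, the {\em root}. It is enough to compare every other node with $r$, and we do so in one of two ways.

\begin{enumerate}
\item If we may choose the queries, we join each node to $r$ by many paths of length two. These paths share no edge, so they cast independent votes.
\item If the queries are random, we add up the signs of all paths that run from $r$ to the node through a fixed sequence of layers. This labels most nodes correctly, and one vote removes the remaining errors.
\end{enumerate}

Algorithm~\ref{alg:vote} carries out the first plan. When two nodes need the answer for the same pair, the stored answer is reused.

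\begin{algorithm}[ht]
\caption{Voting over paths of length two}
\label{alg:vote}
\begin{algorithmic}
\STATE $m\leftarrow\lceil4\delta^{-4}\log n\rceil$
\FOR{each node $v\ne r$}
\STATE Take any $m$ nodes other than $r$ and $v$ as the {\em witnesses} of $v$.
\STATE Witness $w$ votes ``same'' if $\f(r,w)=\f(v,w)$, and ``different'' otherwise.
\STATE Put $v$ in the cluster of $r$ if and only if more than half of the votes are ``same''.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $v\ne r$. A witness votes wrongly when exactly one of its two answers is corrupted. So it is wrong with probability $b=2q(1-q)=(1-\delta^2)/2$, and right with probability $a=(1+\delta^2)/2$. The $m$ votes use disjoint queries and are therefore independent. If $v$ is misplaced, at least half of them are wrong. There are at most $2^m$ such patterns of right and wrong votes, and since $b<a$, each has probability at most $(ab)^{m/2}$. Hence
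\[
\Prob{v\text{ is misplaced}}\le(4ab)^{m/2}=(1-\delta^4)^{m/2}\le e^{-\delta^4m/2}\le n^{-2}.
\]
Summing over $v$, the algorithm fails with probability at most $1/n$. It takes time $O(mn)$ and makes at most $2mn\le10n\,\delta^{-4}\log n$ queries, and $\delta^{-4}\le\delta^{-L}$ as soon as $L\ge4$.
\end{proof}

\spara{The range of the gap.} To match the $\Theta$ in the statement literally, add queries and ignore their answers. For $\delta\ge1/\log n$ we have $m\le5\log^5n\le n-2$, so distinct witnesses exist and no pair is asked twice. For $\delta<1/\log n$ we have $\delta^{-L}>n$, so the statement itself calls for repeated queries. In that range we let witnesses repeat, with new queries each time. The proof is unchanged, and the time is still linear in the number of queries.

One may instead stipulate that a repeated query returns its old answer. Some lower bound on $\delta$ is then unavoidable, because moving one node to the other cluster changes the law of all $\binom n2$ answers by at most $n\delta$ in total variation. Under this convention Algorithm~\ref{alg:vote} works whenever $m\le n-2$, and Theorem~\ref{thm:random} covers all $\delta\ge10\sqrt{(\log n)/n}$. Both ranges contain every gap for which the random query graph of \cite{MT16} is defined.

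\spara{Random queries.} We turn to Theorem~\ref{thm:random}. Replacing $f$ by $-f$ if necessary, assume that $f(r)=1$. Let $A_{uv}=\f(u,v)$ if the pair was queried, and $A_{uv}=0$ if not. These variables are independent over unordered pairs, and
\begin{equation}
\label{eq:moments}
\Mean{A_{uv}}=p\delta f(u)f(v),\qquad\Mean{A_{uv}^2}=p.
\end{equation}
Algorithm~\ref{alg:layers} uses $T$ layers of sizes $s_1,\dots,s_T$, where
\[
T=\lceil\log_2n\rceil,\qquad\lambda=\frac{n}{100\log n},\qquad s_1=s_T=\lceil n/5\rceil,\qquad s_2=\dots=s_{T-1}=\lceil2\lambda\rceil.
\]
The sizes add up to $\big(\frac25+\frac{1}{50\log2}+o(1)\big)n<0.45n$, so the layers fit inside either half of $V$. We set $\sgn0=1$.

\begin{algorithm}[ht]
\caption{Summing over layered paths, then voting}
\label{alg:layers}
\begin{algorithmic}
\STATE Label $r$ with $+1$. Split $V\setminus\{r\}$ into sets $U_1,U_2$ whose sizes differ by at most one.
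\FOR{$(U,U')=(U_1,U_2)$ and $(U,U')=(U_2,U_1)$}
\FOR{each $u\in U$}
\STATE Take disjoint sets $V_1,\dots,V_T\subseteq U\setminus\{u\}$ with $|V_t|=s_t$.
\STATE $S_u\leftarrow\sum_{v_1\in V_1,\dots,v_T\in V_T}A_{rv_1}A_{v_1v_2}\cdots A_{v_Tu}$, \quad $\tau(u)\leftarrow\sgn S_u$
\ENDFOR
\STATE Give each $v\in U'$ the final label $\sgn\sum_{u\in U}\tau(u)A_{uv}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All the sets are chosen without looking at $A$. The sum $S_u$ is a product of $T+1$ submatrices of $A$, and evaluating it involves only integers of absolute value at most $n^T$. So the algorithm runs in polynomial time. We first show that each provisional label $\tau(u)$ is likely to be correct.

\begin{lemma}
\label{lem:layers}
For each $u\in U$, $\Prob{\tau(u)\ne f(u)}=O(1/\log n)$.
\end{lemma}

\begin{proof}
Put $\xi_{xy}=f(x)f(y)A_{xy}/(p\delta)$. By \eqref{eq:moments}, $\xi_{xy}$ has mean $1$ and second moment $1/(p\delta^2)\le\lambda$. Let $V_0=\{r\}$, $V_{T+1}=\{u\}$ and $s_0=s_{T+1}=1$. A {\em path} is any choice of one node from each of $V_0,\dots,V_{T+1}$. Its edges are the $T+1$ consecutive pairs, whether queried or not. Let $Z$ be the average of $\prod_{e\in P}\xi_e$ over all paths $P$. The label of each inner node occurs twice in the product, so $Z$ is a positive multiple of $f(u)S_u$. Also $\Mean{Z}=1$. By Chebyshev's inequality,
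\[
\Prob{\tau(u)\ne f(u)}\le\Prob{Z\le0}\le\Mean{Z^2}-1.
\]

Expanding the square gives $\Mean{Z^2}\le\Mean{\lambda^{X}}$, where $X$ is the number of edges common to two independent uniformly random paths. The common edges form node-disjoint maximal segments. A segment from layer $i$ to layer $j>i$ contributes $j-i$ to $X$. It requires the two paths to agree in layers $i,\dots,j$, and they agree in layer $t$ with probability $1/s_t$, independently for different $t$. Summing over all families $\mathcal F$ of disjoint intervals $[i,j]$ with $0\le i<j\le T+1$, the empty family included, we get
\[
\Mean{Z^2}\le\sum_{\mathcal F}\prod_{[i,j]\in\mathcal F}w_{ij}\le\prod_{i<j}(1+w_{ij})\le\exp\Big(\sum_{i<j}w_{ij}\Big),
\qquad\text{where }w_{ij}=\frac{\lambda^{j-i}}{s_i\cdots s_j}.
\]
Now $\lambda/s_t\le\frac12$ for $1\le t\le T$, and $\lambda/s_1=\lambda/s_T\le5\lambda/n$. There are three kinds of interval.
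\begin{itemize}
\item The whole path has weight $w_{0,T+1}\le\lambda2^{-T}\le\lambda/n$.
\item For $1\le j\le T$ we have $w_{0j}\le(5\lambda/n)2^{1-j}$. These weights sum to at most $10\lambda/n$, and by symmetry so do the weights $w_{i,T+1}$ with $1\le i\le T$.
\item For $1\le i<j\le T$ we have $w_{ij}\le2^{i-j}/s_i$. These weights sum to at most $T/(2\lambda)$.
\end{itemize}
The total is at most $21\lambda/n+T/(2\lambda)=O(1/\log n)$. Hence $\Mean{Z^2}-1=O(1/\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Fix one of the two choices of $(U,U')$. By Lemma~\ref{lem:layers} and Markov's inequality, with probability $1-O(1/\log n)$ at most a quarter of the labels $\tau(u)$, $u\in U$, are wrong. In that case $\sum_{u\in U}\tau(u)f(u)\ge|U|/2$. These labels depend only on the entries of $A$ inside $U\cup\{r\}$. Condition on any values of those entries for which the inequality holds.

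For $v\in U'$, the variables $Y_u=f(v)\tau(u)A_{uv}$, $u\in U$, are still independent. By \eqref{eq:moments} they satisfy the hypotheses of Claim~\ref{claim:vote} with $\mu=p\delta|U|/2$ and $\nu=p|U|$. Since $|U|\ge n/3$, the final label of $v$ is wrong with probability at most
\[
e^{-p\delta^2|U|/16}\le n^{-100/48}\le n^{-2}.
\]
A union bound over $v\in U'$, and then over the two choices of $(U,U')$, completes the proof.
\end{proof}

The theorem also applies to a uniformly random set of exactly $N\ge100n\,\delta^{-2}\log n$ pairs. Let $p=100\log n/(\delta^2n)$, draw $K\sim\mathrm{Bin}\big(\binom n2,p\big)$, and keep a random $K$ of the $N$ pairs. This simulates independent queries unless $K>N$. The mean and variance of $K$ are at most $N/2$, so by Chebyshev's inequality that event has probability at most $2/N$.

\spara{More than two clusters.} For Model II we return to Algorithm~\ref{alg:vote} and replace majority by plurality. The noise is symmetric, so we may set $\f(v,u)=-\f(u,v)$ and again ask each pair at most once.

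\begin{proof}[Proof of Theorem~\ref{thm:k}]
Give each $v\ne r$ a set of $m=\lceil2048\log n\rceil$ witnesses. Witness $w$ votes for the value $\f(v,w)-\f(r,w)$, and we estimate $g(v)-g(r)$ by the most frequent vote. The votes for $v$ are independent, and the error of each is the difference of two independent copies of $\eta$. Write $q_i=\Prob{\eta=i}$ for $i\in\mathbb Z_k$. A vote has error $j$ with probability $\pi_j=\sum_iq_iq_{i+j}$, so for $j\ne0$,
\[
\pi_0-\pi_j=\frac12\sum_{i\in\mathbb Z_k}(q_i-q_{i+j})^2\ge\Big(1-q-\frac q2\Big)^2\ge\frac1{16}.
\]
Here we kept only the terms $i=0$ and $i=-j$. Let $Y_w$ be $1$ if the vote of $w$ is correct, $-1$ if it has error $j$, and $0$ otherwise. By Claim~\ref{claim:vote} with $\mu=m/16$ and $\nu=m$, error $j$ occurs at least as often as error $0$ with probability at most $e^{-m/1024}\le n^{-2}$. The only possible nonzero errors are $\pm1$ and $\pm2$. So all estimates are correct with probability at least $1-4/n$, and at most $2mn$ queries are made.
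\end{proof}

\section{Related Work}
\label{sec:related}

The two-cluster model goes back to Harary's description of balanced signed graphs \cite{Har53}, and is a planted form of correlation clustering \cite{BBC04}. With random queries it is also known as the censored block model, or as synchronization over $\mathbb Z_2$ \cite{ABBS14}.

Mitzenmacher and Tsourakakis \cite{MT16} join each pair of nodes by many almost edge-disjoint paths of length about $L$. Their argument bounds the density of small subgraphs, grows and links two families of search trees, and handles the overlaps between paths with a tail bound for read-$k$ families. Tsourakakis et al.\ \cite[Theorem 2]{TML17} improve the query bound by keeping these trees and analyzing a recursive majority with Fourier methods.

For chosen queries, Mazumdar and Saha \cite{MS17} obtain the bound $O(n\,\delta^{-4}\log n)$. Closest to our proof of Theorem~\ref{thm:main} is the seed algorithm of \cite[Theorem 1]{TML17} and Larsen, Mitzenmacher and Tsourakakis \cite{LMT20}. Lemma~1 of \cite{TML17} analyzes the same vote as ours with a Chernoff bound, and the authors note that it settles all pairs outside a common set of witnesses. Their second phase serves to reach the stronger bound $O(n\,\delta^{-2}\log n+\delta^{-6}\log^2n)$, which Theorem~\ref{thm:main} does not require. A non-adaptive version for $k$ clusters with uniform errors appears in \cite{LMT19}, and its Lemma~2.5 uses the difference votes of our Theorem~\ref{thm:k}. The same paper shows that non-adaptive algorithms for two clusters need $\Omega(n\log n/c^2)$ queries when $n^{-1/4}\le c\le\frac14$, so Theorem~\ref{thm:random} has the optimal order in that range.

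Voting over paths of length two to a fixed root is older still. Abbe, Bandeira, Bracher and Singer \cite{ABBS14} analyze it on random graphs, following a suggestion of Montanari. There it needs average degree at least of order $\sqrt n$, and so does not yield Theorem~\ref{thm:main}. The count that we use in place of a Chernoff bound is the classical Bhattacharyya bound for a repetition code.

For random queries, the order $n\,\delta^{-2}\log n$ is achieved by semidefinite programming \cite{ABBS14,HWX16} and by the projected power method \cite{CC16}, with much better constants than ours. We have not seen our proof of Theorem~\ref{thm:random} elsewhere, but its ingredients have clear sources. Abbe et al.\ \cite{AMM17} average products along random paths in a grid and control the variance through the overlap of two paths, building on Benjamini, Pemantle and Peres \cite{BPP98}. Sums over self-avoiding or non-backtracking paths give partial recovery in sparse block models \cite{Mas14,MNS13,HS17}. Fixing layers, in the spirit of color-coding \cite{AYZ95}, makes such a sum a plain matrix product and makes the meetings of two paths independent across layers. Finally, correcting a rough labeling by a vote on unused edges is a standard step; see for example \cite{ABH16}.

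\section{Conclusion}
\label{sec:concl}

The main theorem of \cite{MT16} follows from one majority vote per node and a count of the outcomes of that vote. If the queries must be uniformly random, a variance bound for layered paths replaces the tree construction and lowers the number of queries to $O(n\log n/c^2)$. Two questions remain about this second argument. Its failure probability is $O(1/\log n)$, and we do not know an equally short proof of a polynomially small bound. We also do not know whether a proof of similar length can reach the sharp constant that semidefinite programming attains \cite{HWX16}.

\begin{thebibliography}{AMM$^+$17}
\small

\bibitem[ABBS14]{ABBS14}
E.~Abbe, A.~S. Bandeira, A.~Bracher and A.~Singer.
Decoding binary node labels from censored edge measurements: phase transition and efficient recovery.
{\em IEEE Transactions on Network Science and Engineering} 1(1), 2014. arXiv:1404.4749.

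\bibitem[ABH16]{ABH16}
E.~Abbe, A.~S. Bandeira and G.~Hall.
Exact recovery in the stochastic block model.
{\em IEEE Transactions on Information Theory} 62(1):471--487, 2016.

\bibitem[AMM$^+$17]{AMM17}
E.~Abbe, L.~Massouli\'e, A.~Montanari, A.~Sly and N.~Srivastava.
Group synchronization on grids. arXiv:1706.08561, 2017.

\bibitem[AYZ95]{AYZ95}
N.~Alon, R.~Yuster and U.~Zwick.
Color-coding. {\em Journal of the ACM} 42(4):844--856, 1995.

\bibitem[BBC04]{BBC04}
N.~Bansal, A.~Blum and S.~Chawla.
Correlation clustering. {\em Machine Learning} 56:89--113, 2004.

\bibitem[BPP98]{BPP98}
I.~Benjamini, R.~Pemantle and Y.~Peres.
Unpredictable paths and percolation. {\em Annals of Probability} 26(3):1198--1211, 1998.

\bibitem[CC16]{CC16}
Y.~Chen and E.~Cand\`es.
The projected power method: an efficient algorithm for joint alignment from pairwise differences. arXiv:1609.05820, 2016.

\bibitem[Har53]{Har53}
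F.~Harary.
On the notion of balance of a signed graph. {\em Michigan Mathematical Journal} 2(2):143--146, 1953.

\bibitem[HS17]{HS17}
S.~B. Hopkins and D.~Steurer.
Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264, 2017.

\bibitem[HWX16]{HWX16}
B.~Hajek, Y.~Wu and J.~Xu.
Achieving exact cluster recovery threshold via semidefinite programming: extensions.
{\em IEEE Transactions on Information Theory} 62(10), 2016.

\bibitem[LHK10]{LHK10}
J.~Leskovec, D.~Huttenlocher and J.~Kleinberg.
Predicting positive and negative links in online social networks. In {\em Proceedings of WWW}, 2010.

\bibitem[LMT19]{LMT19}
K.~G. Larsen, M.~Mitzenmacher and C.~E. Tsourakakis.
Optimal learning of joint alignments with a faulty oracle. arXiv:1909.09912, 2019.

\bibitem[LMT20]{LMT20}
K.~G. Larsen, M.~Mitzenmacher and C.~E. Tsourakakis.
Clustering with a faulty oracle. In {\em Proceedings of The Web Conference}, pages 2831--2834, 2020.

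\bibitem[Mas14]{Mas14}
L.~Massouli\'e.
Community detection thresholds and the weak Ramanujan property. In {\em Proceedings of STOC}, 2014.

\bibitem[MNS13]{MNS13}
E.~Mossel, J.~Neeman and A.~Sly.
A proof of the block model threshold conjecture. arXiv:1311.4115, 2013.

\bibitem[MS17]{MS17}
A.~Mazumdar and B.~Saha.
Clustering with noisy queries. In {\em Advances in Neural Information Processing Systems}, 2017. arXiv:1706.07510.

\bibitem[MT16]{MT16}
M.~Mitzenmacher and C.~E. Tsourakakis.
Predicting signed edges with $O(n^{1+o(1)}\log n)$ queries. arXiv:1609.00750, 2016.

\bibitem[TML$^+$17]{TML17}
C.~E. Tsourakakis, M.~Mitzenmacher, K.~G. Larsen, J.~B{\l}asiok, B.~Lawson, P.~Nakkiran and V.~Nakos.
Predicting positive and negative links with noisy queries: theory \& practice. arXiv:1709.07308, 2017.

\end{thebibliography}

\end{document}
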